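# Structured trust region algorithms for convex constraints: directional curvature conditions and worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust region algorithms of Conn, Gould and Toint, which keep one radius for each of the $p$ elements of a partially separable objective. Their convergence theorem assumes that the reciprocals of a curvature bound common to all element models have a divergent sum. We show that, for subexponentially growing curvature, divergence is needed only variable by variable under bound constraints, and edge direction by edge direction on a polytope. All limit points are then critical, provided that the objective is bounded below, the element gradients are uniformly continuous and asymptotically exactly modelled, and the steps satisfy attainable conditions on their decrease and length. For bounded curvature and Lipschitz gradients, we prove an iteration bound with leading order $p^2\epsilon^{-2}$ and show that this order is attained. Finally, we answer a question left open by those authors: without a condition on the step length, exact Newton trust region steps on a $C^\infty$ problem can have a non-critical limit point. This cannot happen for convex or semi-algebraic problems, given bounded iterates and curvature, exact Lipschitz gradients and a generalized Cauchy decrease.

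**Keywords:** Trust region methods, partial separability, convex constraints, global convergence, worst-case complexity.

**Mathematics Subject Classifications:** 65K05, 90C30, 90C60

## 1 Introduction

Trust region methods converge under weak conditions on their models. By an argument of Powell [14], the model Hessians may even be unbounded, as long as a nondecreasing bound $\beta_k$ on their norms satisfies

$$\sum_{k=0}^\infty \frac1{\beta_k}=+\infty. \tag{1.1}$$

This condition has been carried over to convex constraints [18] and to wide families of radius updates ([11], [15]). Iteration bounds for growing Hessians are given in [10] and [12].

For an objective that is a sum of *element functions*, Conn, Gould and Toint [8] proposed giving each element its own model and radius. Under (1.1), they proved that the criticality measure has limit inferior zero. Under further assumptions, they proved that all limit points are critical [8, Theorems 6 and 9, Corollary 10]. The approach was developed in [7], [9, Section 10.2] and [16], and is used in recent derivative-free software [13].

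In the theory of [8], however, $\beta_k$ is the curvature bound of the *worst* element. The guarantees are therefore those already available with a single radius. Our purpose is to obtain guarantees that reflect the structure, leaving the acceptance test and radius updates unchanged.

Our main result (Theorem 4) replaces (1.1) by a condition along each of finitely many subspaces, involving only the elements that vary along that subspace. The subspaces may be the coordinate axes for bound constraints, or the edge directions for a polytope. The result assumes subexponential ratios between the curvature bounds, uniformly continuous and asymptotically exact gradients, and attainable conditions on the decrease and length of the steps. On a polytope, the divergence condition is necessary for this guarantee when the element subspaces span the whole space. The gain is due to the use of several radii: we give an example where, with exact model minimization, the structured algorithms converge and every rule for updating a single radius fails.

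The same argument gives iteration bounds, of which we know no earlier instance for this class. For bounded curvature and Lipschitz gradients, the leading term is of order $p^2\epsilon^{-2}$, and this is sharp when radii are doubled and halved. For steps that exploit the whole structured region, we also show that the algorithms adapt to the unknown accuracy of each element model separately. The closest work here is that of Chen, Toint and Wang [6], who analyze a regularization method with one weight per element by means of the largest element Lipschitz constant. Adaptivity of single-radius methods to one unknown Hölder exponent is studied in [17].

Lastly, Section 5.3 of [8] leaves open whether all limit points are critical when the step need only achieve the decrease associated with the smallest radius. We show that the answer is no. It becomes yes, for bounded iterates and curvature, exact Lipschitz gradients and a generalized Cauchy decrease, under a mild condition on the objective.

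Section 2 describes the problem and the algorithms. Section 3 treats global convergence and Section 4 the number of iterations. Section 5 deals with unrestricted steps and constraint identification, and Section 6 concludes.

## 2 The problem and the structured trust region algorithms

### 2.1 The problem and the element models

We consider

$$\min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^p f_i(x), \tag{2.1}$$

where $X\subseteq\mathbf R^n$ is nonempty, closed and convex. Each $f_i$ depends only on $P_ix$, where $P_i$ is the orthogonal projector onto a subspace $\mathcal R_i\ne\{0\}$. We write $\|\cdot\|$ for the Euclidean norm, $P_Y$ for the projection onto a closed convex set $Y$, and $\mathcal N(x)$ for the normal cone of $X$ at $x$. A point $x\in X$ is *critical* if $-\nabla f(x)\in\mathcal N(x)$. The starting point is $x_0\in X$.

**AS.1** $F\stackrel{\rm def}{=}f(x_0)-\inf_X f$ is finite.

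Let $\|s\|_{(i)}$ be a norm of $P_is$, scaled so that $\|s\|_{(i)}\le\|s\|$. At iteration $k$, element $i$ has a radius $\Delta_{i,k}>0$ and a model $m_{i,k}$, which depends only on $P_ix$ and agrees with $f_i$ at $x_k$. We set

$$m_k=\sum_i m_{i,k},\qquad B_k=\{x\in X\mid \|x-x_k\|_{(i)}\le\Delta_{i,k}\text{ for all }i\}.$$

For a trial step $s_k$, define

$$\delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k),\qquad \delta m_{i,k}=m_{i,k}(x_k)-m_{i,k}(x_k+s_k),$$

and let $\delta f_k$ and $\delta m_k$ be their sums over $i$. The error of model $i$ at the trial point is $E_{i,k}=\delta m_{i,k}-\delta f_{i,k}$.

We call element $i$ *regular* if $\nabla f_i(x)$ is a uniformly continuous function of $P_ix$ for $x\in X$, the gradients $g_{i,k}=\nabla m_{i,k}(x_k)$ exist, and

$$|E_{i,k}|\le \Delta_{i,k}\,\omega(\Delta_{i,k})+\beta_{i,k}\Delta_{i,k}^2\quad\text{for all }k. \tag{2.2}$$

Here $\omega\ge0$ is finite and nondecreasing, $\omega(t)\to0$ as $t\to0$, and $\beta_{i,k}\ge1$ is nondecreasing in $k$. By the mean value theorem, (2.2) follows from the uniform continuity of $\nabla f_i$ when $\|g_{i,k}-\nabla f_i(x_k)\|=O(\Delta_{i,k})$ and

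$$|m_{i,k}(x_k+s)-f_i(x_k)-\langle g_{i,k},s\rangle|\le\beta_{i,k}\|s\|_{(i)}^2\quad\text{for }x_k+s\in B_k. \tag{2.3}$$

We therefore refer to the $\beta_{i,k}$ as *curvature bounds*. Lemma 3 of [8] is (2.2) with $\omega=0$ and one bound shared by all elements.

### 2.2 Criticality and sufficient decrease along a subspace

For a subspace $V$, let $I(V)=\{i\mid P_iV\ne\{0\}\}$. We disregard subspaces for which this set is empty, because $f$ and its models are constant along them. Define

$$\alpha_V(x,g)=\|P_{X\cap(x+V)}(x-g)-x\|.$$

This quantity is 1-Lipschitz in $g$ and ignores the component of $g$ orthogonal to $V$. When the elements of $I(V)$ are regular, put

$$\alpha_{V,k}=\alpha_V\Big(x_k,\sum_{i\in I(V)}g_{i,k}\Big),\qquad \beta_{V,k}=\max_{i\in I(V)}\beta_{i,k},\qquad \Delta_{V,k}=\min_{i\in I(V)}\Delta_{i,k}.$$

For $V=\mathbf R^n$ we write $\alpha_k$, $\beta_k$ and $\Delta_{min,k}$, and we let $g_k=\sum_ig_{i,k}$. Given $\kappa\in(0,1]$, the step gives *sufficient decrease along $V$* if

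$$\delta m_k\ge\kappa\,\alpha_{V,k}\min\Big\{\frac{\alpha_{V,k}}{\beta_{V,k}},\Delta_{V,k}\Big\}. \tag{2.4}$$

The step need not lie in $V$. For $V=\mathbf R^n$, this is the weakest decrease condition considered in [8], namely (5.7) there.

Condition (2.4) can be met whenever (2.3) holds. Let $c_0\in[1,p]$ satisfy $\sum_i\|s\|_{(i)}^2\le c_0\|s\|^2$ for all $s$. If the $\mathcal R_i$ are coordinate subspaces, one may take the largest number of elements sharing a variable. Suppose that $\alpha_{V,k}>0$, and let $g=\sum_{i\in I(V)}g_{i,k}$. The *Cauchy step along $V$* is $s=td$, where

$$d=P_{X\cap(x_k+V)}(x_k-g)-x_k,\qquad t=\min\Big\{\frac1{2c_0\beta_{V,k}},\frac{\Delta_{V,k}}{\alpha_{V,k}}\Big\}. \tag{2.5}$$

Then $x_k+s\in B_k$ and $\langle g,d\rangle\le-\|d\|^2=-\alpha_{V,k}^2$. Hence

$$m_k(x_k)-m_k(x_k+s)\ge (t-c_0\beta_{V,k}t^2)\alpha_{V,k}^2\ge\tfrac12\alpha_{V,k}\|s\|, \tag{2.6}$$

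which gives (2.4) with $\kappa=1/(4c_0)$.

A finite family $\mathcal V$ of subspaces is a *test family* for $X$ if each $\alpha_V$, $V\in\mathcal V$, is Lipschitz continuous on $X\times\mathbf R^n$, and if these functions all vanish at $(x,g)$ only when $-g\in\mathcal N(x)$. We have three examples in mind.

1. For any $X$, the family $\{\mathbf R^n\}$ is a test family.
2. If $X$ is a Cartesian product, so is the family of factor spaces, since projections act factor by factor. With bound constraints or no constraints, one may thus take the coordinate axes.
3. If $X$ is a polytope, so is the family of lines through the origin parallel to its edges.

To verify the third, note that the feasible steps from $x$ along a fixed line form an interval. Its endpoints are a maximum and a minimum of affine functions of $x$, so $\alpha_V$ is Lipschitz. Suppose that no edge direction is a feasible descent direction for $\langle g,\cdot\rangle$ at $x$, and let $G$ be the smallest face containing $x$. The edge directions of $G$ are feasible at $x$ with both signs, so $\langle g,\cdot\rangle$ is constant on $G$. Every edge leaving a vertex of $G$ also gives a feasible direction at $x$. That vertex, and hence $x$, therefore minimizes $\langle g,\cdot\rangle$ on $X$.

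### 2.3 The class of algorithms

The following algorithm is that of [8], except that conditions on the step are postponed to the individual theorems. Its constants satisfy

$$0<\gamma_1\le\gamma_2<1\le\gamma_3,\qquad 0<\eta_1\le\eta_2<\eta_3<1,\qquad 0<\mu_1<\mu_2<1,$$

$$\eta_2-\eta_1\ge\frac{p-1}{p}(\mu_1+\mu_2). \tag{2.7}$$

**Algorithm**

**step 0: initialization.** Take $x_0\in X$ and positive radii $\Delta_{i,0}$, and let $k=0$.

**step 1: model choice.** Build the models $m_{i,k}$.

**step 2: determination of the step.** Find $s_k$ with $x_k+s_k\in B_k$ and $\delta m_k\ge0$.

**step 3: acceptance.** If $\delta f_k\ge\eta_1\delta m_k$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

**step 4: update of the radii.** Element $i$ is *negligible* if $|\delta m_{i,k}|\le\mu_1\delta m_k/p$, and *meaningful* otherwise.

- A negligible element is *good* if $|\delta f_{i,k}|\le\mu_2\delta m_k/p$, and *poor* otherwise.
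- A meaningful element is *good* if $E_{i,k}\le(1-\eta_3)\delta m_k/p$, *poor* if $E_{i,k}>(1-\eta_2)\delta m_k/p$, and *fair* otherwise.

Choose

$$\frac{\Delta_{i,k+1}}{\Delta_{i,k}}\in\begin{cases}[1,\gamma_3]&\text{if $i$ is good and the iteration is successful,}\\ \{1\}&\text{if $i$ is good and the iteration is unsuccessful,}\\ [\gamma_2,1]&\text{if $i$ is fair,}\\ [\gamma_1,\gamma_2]&\text{if $i$ is poor.}\end{cases}$$

Replace $k$ by $k+1$ and go to step 1.

**End of Algorithm**

We denote the set of successful iterations by $\mathcal S$, and put

$$\tau=\min\{1-\eta_3,\ \mu_2-\mu_1\},\qquad a=\frac{\log\gamma_3}{|\log\gamma_2|}.$$

Our analysis rests on three properties of step 4. The first and third come from [8, Lemmas 1 and 2].

**Lemma 1** *At every iteration:*

1. *$\gamma_1\Delta_{i,k}\le\Delta_{i,k+1}\le\gamma_3\Delta_{i,k}$ for all $i$;*
2. *if $\Delta_{i,k+1}<\Delta_{i,k}$, then $|E_{i,k}|>\tau\,\delta m_k/p$;*
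3. *if $k\notin\mathcal S$ and $\delta m_k>0$, then $\prod_i\Delta_{i,k+1}\le\gamma_2\prod_i\Delta_{i,k}$.*

**Proof.** The first statement is immediate. A radius decreases only if its element is not good. For a meaningful element, this means that $E_{i,k}>(1-\eta_3)\delta m_k/p$. For a negligible one, it gives $|E_{i,k}|\ge|\delta f_{i,k}|-|\delta m_{i,k}|>(\mu_2-\mu_1)\delta m_k/p$. This proves the second statement.

If $\delta m_k>0$, at most $p-1$ elements are negligible. If moreover no element is poor, (2.7) gives

$$\delta m_k-\delta f_k=\sum_iE_{i,k}\le\Big(1-\eta_2+\frac{p-1}p(\mu_1+\mu_2)\Big)\delta m_k\le(1-\eta_1)\delta m_k,$$

so $k\in\mathcal S$. An unsuccessful iteration thus has a poor element, and it increases no radius. □

## 3 Global convergence

The proof in [8] bounds the smallest radius from below. We give each radius its own lower bound, determined by the accuracy of its model relative to a target decrease $\phi_k$. This yields a counting inequality. From it we deduce convergence along one subspace, and then the criticality of all limit points. We close the section by examining the sharpness of the assumptions.

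### 3.1 A counting inequality

The next result is a quantitative, element-wise form of Powell's argument [14]. The use of the product of the radii is taken from [8]. No differentiability is needed.

**Theorem 2** *Assume that AS.1 holds. Let $\phi_k$ and $r_{i,k}$ be positive and nonincreasing in $k$, with $r_{i,0}\le\Delta_{i,0}$. Suppose that, for $0\le k<N$,*

$$|E_{i,k}|\le\tau\phi_k/p\quad\text{for each $i$ such that }\Delta_{i,k}\le r_{i,k}/\gamma_1, \tag{3.1}$$

$$\delta m_k\ge\phi_k\quad\text{if }\Delta_{i,k}\ge r_{i,k}\text{ for all }i. \tag{3.2}$$

*Let $\Lambda_{-1}=0$ and $\Lambda_k\ge|\log\gamma_2|^{-1}\sum_i\log(\Delta_{i,0}/r_{i,k})$ for $k\ge0$. Then*

$$\sum_{k<N}\phi_k\le\frac{(1+pa)F}{\eta_1}+\sum_{k<N}\phi_k(\Lambda_k-\Lambda_{k-1}). \tag{3.3}$$

**Proof.** Let $k<N$, and suppose that $\Delta_{i,k}\ge r_{i,k}$ for all $i$, as is true for $k=0$. Then $\delta m_k\ge\phi_k$. If $\Delta_{i,k}\le r_{i,k}/\gamma_1$, this radius does not decrease, by (3.1) and the second part of Lemma 1. Otherwise $\Delta_{i,k+1}\ge\gamma_1\Delta_{i,k}>r_{i,k}$. By induction,

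$$\delta m_k\ge\phi_k\quad\text{and}\quad\Delta_{i,k+1}\ge r_{i,k}\ge r_{i,k+1}\qquad(0\le k<N).$$

Let $S_k$ be the number of successful iterations among $0,\dots,k$. Lemma 1 gives

$$\prod_ir_{i,k}\le\prod_i\Delta_{i,k+1}\le\gamma_3^{pS_k}\gamma_2^{k+1-S_k}\prod_i\Delta_{i,0},$$

and therefore $k+1\le(1+pa)S_k+\Lambda_k$. Multiply this inequality by $\phi_k-\phi_{k+1}$ if $k<N-1$, and by $\phi_{N-1}$ if $k=N-1$. Summation yields

$$\sum_{k<N}\phi_k\le(1+pa)\sum_{k<N,\ k\in\mathcal S}\phi_k+\sum_{k<N}\phi_k(\Lambda_k-\Lambda_{k-1}).$$

The first sum on the right is at most $F/\eta_1$, because $\eta_1\phi_k\le\delta f_k$ for each of its terms. □

We shall also use the following consequence of $\log t\le t-1$. For any positive nondecreasing sequence $\{b_k\}$,

$$\sum_{k\ge1}\frac1{b_k}\log\frac{b_k}{b_{k-1}}\le\sum_{k\ge1}\Big(\frac1{b_{k-1}}-\frac1{b_k}\Big)\le\frac1{b_0}. \tag{3.4}$$

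### 3.2 Convergence to critical points

Convergence along a subspace requires very little of the elements that are constant along it. They may be nonsmooth, and their models may violate (1.1).

**Theorem 3** *Assume that AS.1 holds. Let $V$ be a subspace such that the elements of $I(V)$ are regular, $\sum_k1/\beta_{V,k}=+\infty$, and (2.4) holds for all large $k$. Suppose that every $i\notin I(V)$ satisfies*

$$|E_{i,k}|\le\zeta_k\Delta_{i,k}^\nu\quad\text{whenever }\Delta_{i,k}\le1, \tag{3.5}$$

*where $\nu>0$, $\zeta_k\ge1$ is nondecreasing, and $\log\zeta_k\le\log\beta_{V,k}+o(k)$. Then*

$$\liminf_{k\to\infty}\alpha_{V,k}=0.$$

**Proof.** Suppose not. After discarding finitely many iterations and renumbering, we may assume that (2.4) and $\alpha_{V,k}\ge\epsilon>0$ hold for all $k$. Write $b_k=\beta_{V,k}$, and choose $\theta>0$ so small that

$$\theta\le\min\{\epsilon,\ b_0\Delta_{V,0}\},\qquad \omega(\theta/\gamma_1)+\theta/\gamma_1\le\gamma_1\tau\kappa\epsilon/p. \tag{3.6}$$

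Define $\phi_k=\kappa\epsilon\theta/b_k$ and

$$r_{i,k}=\begin{cases}\theta/b_k&\text{if }i\in I(V),\\ \min\big\{\gamma_1,\ \Delta_{i,0},\ \gamma_1\big(\tau\phi_k/(p\zeta_k)\big)^{1/\nu}\big\}&\text{otherwise.}\end{cases}$$

These sequences are nonincreasing, and $r_{i,0}\le\Delta_{i,0}$. Condition (3.2) follows from (2.4) and $\theta\le\epsilon$. For $i\notin I(V)$, (3.1) follows from (3.5). For $i\in I(V)$ with $\Delta_{i,k}\le\theta/(\gamma_1b_k)$, it follows from (2.2) and (3.6), since

$$|E_{i,k}|\le\frac{\theta}{\gamma_1b_k}\Big(\omega(\theta/\gamma_1)+\frac\theta{\gamma_1}\Big)\le\frac{\tau\phi_k}p.$$

Each $\log(\Delta_{i,0}/r_{i,k})$ is at most $O(1+\log b_k)+o(k)$. For a large enough constant $C$, we may thus take

$$\Lambda_k=C+C\log(b_k/b_0)+\tfrac12(k+1).$$

Theorem 2 and (3.4) now give, for every $N$,

$$\sum_{k<N}\phi_k\le\frac{(1+pa)F}{\eta_1}+2C\phi_0+\frac12\sum_{k<N}\phi_k.$$

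Hence $\sum_k1/b_k$ is finite, a contradiction. □

For the main result, fix a test family $\mathcal V$ and let $\hat\alpha_k=\max_{V\in\mathcal V}\alpha_{V,k}$.

**AS.2** All elements are regular, and $\|g_k-\nabla f(x_k)\|\to0$.

**AS.3** For each $V\in\mathcal V$,

$$\sum_{k=0}^\infty\frac1{\beta_{V,k}}=+\infty\qquad\text{and}\qquad\log\frac{\beta_k}{\beta_{V,k}}=o(k).$$

**AS.4** At each iteration, (2.4) holds for those $V\in\mathcal V$ with $\alpha_{V,k}\ge\frac12\hat\alpha_k$. Moreover,

$$\delta m_k\ge\kappa\hat\alpha_k\min\{\hat\alpha_k/\sigma_k,\ \|s_k\|\}, \tag{3.7}$$

where $\sigma_k>0$ and $\sigma_k[f(x_k)-f(x_{k+1})]\to0$.

The second part of AS.3 is automatic when the curvature bounds grow subexponentially. AS.4 is attainable under (2.3), in the manner of the Gauss–Southwell rule. Among the Cauchy steps along the subspaces with $\alpha_{V,k}\ge\frac12\hat\alpha_k$, take the one with the largest model decrease. By (2.6), it satisfies AS.4 with $\kappa=1/(4c_0)$ and $\sigma_k=1$.

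**Theorem 4** *Assume that AS.1–AS.4 hold for a test family $\mathcal V$. Then*

$$\lim_{k\to\infty}\ \max_{V\in\mathcal V}\alpha_V(x_k,\nabla f(x_k))=0,$$

*and every limit point of $\{x_k\}$ is critical.*

**Proof.** The function $\hat\alpha(x)=\max_{V\in\mathcal V}\alpha_V(x,\nabla f(x))$ is uniformly continuous on $X$, and $\hat\alpha_k-\hat\alpha(x_k)\to0$ by AS.2.

Fix $\epsilon>0$. If $k\in\mathcal S$ and $\hat\alpha_k\ge\epsilon$, then

$$\delta f_k\ge\eta_1\kappa\epsilon\min\{\epsilon/\sigma_k,\|s_k\|\}.$$

The condition on $\sigma_k$ forces this minimum to equal $\|s_k\|$ for all large such $k$. AS.1 then implies that

$$\sum_{k:\ \hat\alpha_k\ge\epsilon}\|x_{k+1}-x_k\|<+\infty\quad\text{for every }\epsilon>0. \tag{3.8}$$

Suppose that $\liminf_k\hat\alpha(x_k)>0$. By (3.8), the iterates converge to a point $x_*$ with $\hat\alpha(x_*)>0$. Choose $V$ attaining the maximum in $\hat\alpha(x_*)$. Both $\alpha_{V,k}$ and $\hat\alpha_k$ tend to $\hat\alpha(x_*)$, so (2.4) holds for this $V$ and all large $k$. By (2.2) and AS.3, Theorem 3 applies with $\nu=1$ and $\zeta_k=\omega(1)+\beta_k$. It gives $\hat\alpha(x_*)=0$, a contradiction. Thus $\liminf_k\hat\alpha(x_k)=0$.

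We finish with the classical argument used in [8, Theorem 9]. Suppose that $\hat\alpha(x_k)\ge3\epsilon$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\hat\alpha(x_l)<2\epsilon$. When $k$ is large, $\hat\alpha_j\ge\epsilon$ for $k\le j<l$. Hence $\|x_l-x_k\|\to0$ by (3.8), which contradicts uniform continuity.

Therefore $\hat\alpha(x_k)\to0$. The last assertion follows from the definition of a test family. □

These results include the corresponding ones of [8]. Take $\mathcal V=\{\mathbf R^n\}$, so that AS.3 is exactly (1.1). Then AS.4 follows from AS.9 of [8] and either of the conditions (2.47) and (5.8) there, with $\sigma_k$ equal to the curvature bound used there. Theorem 3 gives Theorem 6 of [8], and Theorem 4 gives Corollary 10 of [8] for the projected gradient measure and uniformly continuous element gradients. The proofs do not use the shape of $B_k$, so they also cover the iteration-dependent norms of [8].

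### 3.3 Sharpness

On a polytope, the divergence in AS.3 is needed along every edge.

**Theorem 5** *Let $X$ be a polytope, let $\mathcal V$ be its family of edge lines, and suppose that the $\mathcal R_i$ span $\mathbf R^n$. Let nondecreasing bounds $\beta_{i,k}\ge1$ be given, with $\sum_k1/\beta_{V,k}<+\infty$ for some $V\in\mathcal V$. Then there are a linear objective and a run of the algorithm that satisfy AS.1, AS.2 and AS.4 with these bounds and $\kappa=1/(4c_0)$, and whose iterates converge to a non-critical point.*

**Proof.** Let $G$ be an edge parallel to $V$, with midpoint $x_0$ and unit direction $d$. Choose $c$ such that $G$ is the set of minimizers of $\langle c,\cdot\rangle$ on $X$. Split $f(x)=\langle c-\epsilon d,x\rangle$ into linear elements, and let

$$m_{i,k}(x)=f_i(x)+\beta_{i,k}\|x-x_k\|_{(i)}^2.$$

The feasible directions are the same at all points of the relative interior of $G$. Each feasible unit edge direction $d'\notin V$ has $\langle c,d'\rangle>0$. There are finitely many of these, so none is a descent direction for $f$ if $\epsilon>0$ is small. At such points, only $V$ has a nonzero measure, and $0<\alpha_{V,k}\le\epsilon$.

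The Cauchy step along $V$ therefore satisfies AS.4, and its length is at most $\epsilon/\beta_{V,k}$. For small $\epsilon$, these lengths sum to less than a quarter of the length of $G$. The iterates then converge to a point in the relative interior of $G$, where $d$ is a feasible descent direction. □

We next show that the weaker condition does not suffice for a single radius. There are nondecreasing sequences with

$$\sum_k\frac1{\beta_{1,k}}=\sum_k\frac1{\beta_{2,k}}=+\infty,\qquad\max\{\beta_{1,k},\beta_{2,k}\}=(k+1)^2. \tag{3.9}$$

To build them, divide the iterations into consecutive phases, a phase starting at $T$ having length $(T+1)^2$. During this phase, one sequence stays at $(T+1)^2$ and the other equals $(k+1)^2$. The roles alternate, so each reciprocal sum gains at least one in every second phase.

Now take $X=[0,1]^2$, $x_0=(\frac12,\frac12)$, $f_1=\epsilon u$, $f_2=\epsilon v$ and

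$$m_{1,k}=\epsilon u-\beta_{1,k}(u-u_k)^2,\qquad m_{2,k}=\epsilon v-\beta_{2,k}(v-v_k)^2. \tag{3.10}$$

The element norms are absolute values. AS.3 holds for the coordinate axes, but (1.1) fails.

**Theorem 6** *Consider (3.9)–(3.10) with $0<\epsilon\le\eta_1/108$, and let each step globally minimize $m_k$ in the feasible part of the trust region. Every structured algorithm of Section 2.3 converges to the solution $(0,0)$. With a single Euclidean trust region and the test of step 3, no limit point is critical, however the radii are chosen.*

**Proof.** The structured subproblem separates, so $\delta m_k\ge\epsilon\min\{u_k,\Delta_{1,k}\}$. For the first axis $V$, we have $\alpha_{V,k}=\min\{\epsilon,u_k\}$. Thus (2.4) holds, and Theorem 3 gives $\liminf_k u_k=0$.

For $\zeta>0$, a successful iteration with $u_k\ge\zeta$ reduces $f$ by at least $\eta_1\epsilon\min\{\zeta,|u_{k+1}-u_k|\}$. Each passage of $u_k$ from above $2\zeta$ to below $\zeta$ therefore reduces $f$ by at least $\eta_1\epsilon\zeta$. There can be only finitely many such passages, so $u_k\to0$. Likewise $v_k\to0$.

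With a single radius, let $\ell\le\sqrt2$ be the length of a step accepted at iteration $k$. Along the coordinate with the larger curvature, a move of length $\ell/3$ is feasible in at least one direction. Hence

$$\sqrt2\,\epsilon\ell\ge\delta f_k\ge\eta_1\Big[\frac{(k+1)^2\ell^2}9-\frac{\epsilon\ell}3\Big],$$

so that $\ell\le16\epsilon/(\eta_1(k+1)^2)$. These lengths sum to at most $27\epsilon/\eta_1\le\frac14$, and no point within that distance of $x_0$ is critical. □

The term $o(k)$ in Theorem 3 cannot be replaced by $O(k)$. Use (3.10) with exact structured steps, $\beta_{1,k}=1$ and $\beta_{2,k}=C\gamma_1^{-2k}$. As long as $x_k=x_0$, we have $\delta m_k\ge C\min\{\Delta_{2,0},\frac12\}^2$ and $\delta f_k\le\epsilon$. For large $C$, every step is rejected.

## 4 The worst-case number of iterations

### 4.1 The dependence on the number of elements

When $\omega=0$, as may be assumed for Lipschitz gradients, the proof of Theorem 3 gives an explicit bound.

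**Theorem 7** *Assume that AS.1 holds, that all elements are regular with $\omega=0$, and that (2.4) holds for $V=\mathbf R^n$ and all $k$. Let $\epsilon>0$ be such that $\theta=\gamma_1^2\tau\kappa\epsilon/p\le\beta_0\Delta_{min,0}$. If $\alpha_k\ge\epsilon$ for all $k<N$, then*

$$\sum_{k<N}\frac1{\beta_k}\le\frac{p(1+pa)F}{\eta_1\gamma_1^2\tau\kappa^2\epsilon^2}+\frac1{\beta_0|\log\gamma_2|}\sum_{i=1}^p\Big(1+\log\frac{\beta_0\Delta_{i,0}}\theta\Big). \tag{4.1}$$

**Proof.** This $\theta$ satisfies (3.6). Thus (3.1) and (3.2) hold with $\phi_k=\kappa\epsilon\theta/\beta_k$ and $r_{i,k}=\theta/\beta_k$. Apply Theorem 2 with the smallest admissible $\Lambda_k$, divide by $\kappa\epsilon\theta$, and use (3.4). □

For $\beta_k=O(k^t)$, this gives the orders $\epsilon^{-2/(1-t)}$ when $0\le t<1$ and $\exp(O(\epsilon^{-2}))$ when $t=1$. These are known for a single radius [10]. The new feature is the factor $p(1+pa)$.

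For bounded curvature and fixed $\gamma_3>1$, the leading term is of order $p^2F\epsilon^{-2}$. We now show that this order is attained. We use the values suggested in [8],

$$\eta_1=0.01,\quad \eta_2=0.25,\quad \eta_3=0.75,\quad \mu_1=0.05,\quad \mu_2=\gamma_1=0.1,\quad \gamma_2=\tfrac12,\quad \gamma_3=2.$$

A radius is doubled whenever an increase is allowed, and halved whenever its element is not good.

**Theorem 8** *For every $p\ge2$ and $\epsilon>0$, there is a convex bound-constrained problem with the following properties. Each element has two variables, each variable occurs in at most two elements, and $\nabla f$ is 80-Lipschitz. With linear Taylor models, $\ell_\infty$ element norms, suitable initial radii and exact model minimization, the hypotheses of Theorem 7 hold with $\kappa=1$ and $\beta_k=40$. The algorithm just specified has $\alpha_k\ge\epsilon$ for all $k<p^2F/\epsilon^2$. Moreover, $F$ can be taken arbitrarily large.*

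**Proof.** Let $h=\epsilon/(4p-1)$ and $H=\sqrt p\,h$, and let $T\ge4p$ be an integer. The variables are $\xi_0,\dots,\xi_{p-1},w,u$, and

$$\begin{aligned}f_1&=\tfrac1p(\xi_0-\tfrac H2)^2+10\,{\rm dist}(\xi_0,[0,H])^2-\tfrac Hp\xi_1,\\ f_i&=10(\xi_i-\xi_{i-1})^2-\tfrac Hp\xi_i\qquad(2\le i\le p-1),\\ f_p&=(w-\tfrac h2)^2-\epsilon u.\end{aligned}$$

The constraints are $u\le2Th$ and $\xi_i\le2TH$ for $i\ge1$. The Lipschitz bound holds because the Laplacian of a path has norm at most 4. Direct expansion gives $|E_{i,k}|\le40\Delta_{i,k}^2$. Since the models are linear and exactly minimized, (2.4) holds with $\kappa=1$.

Start at the origin, with radius $2H$ for $i<p$ and $2h$ for $i=p$. We claim that the run consists of cycles of $p$ iterations. At the start of cycle $j$, for $0\le j<T$, the radii have their initial values and

$$\xi_1=\dots=\xi_{p-1}=jH,\qquad u=jh,\qquad\xi_0\in\{0,H\},\qquad w\in\{0,h\}.$$

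At such a point, the partial derivatives are $\pm H/p$ for $\xi_0$, $-H/p$ for the other $\xi_i$, $\pm h$ for $w$, and $-\epsilon$ for $u$. The model minimizer moves each variable downhill by the smallest radius of the elements containing it. In particular, $\xi_0$ and $w$ move towards the opposite ends of $[0,H]$ and $[0,h]$. The bounds do not interfere.

If all radii have been halved, then $\delta m_k=5ph^2$. As long as each radius has been halved at most once, we thus have

$$5ph^2\le\delta m_k\le10ph^2,\qquad\delta m_{i,k}\ge h^2,\qquad E_{i,k}\ge0.$$

All elements are then meaningful. An element is good if $E_{i,k}\le h^2$, and is not good if $E_{i,k}\ge4h^2$. The step is rejected if some $E_{i,k}\ge10H^2=10ph^2$. The cycle now runs as follows.

- At the first trial, the errors are $4h^2+10H^2$ for element 1, $4h^2$ for element $p$, and zero otherwise. The step is rejected, and radii 1 and $p$ are halved.
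- At trial $t$, for $2\le t\le p-1$, the variables $\xi_0,\dots,\xi_{t-1}$ move by $H$ and $\xi_t,\dots,\xi_{p-1}$ move by $2H$. The errors are $10H^2$ for element $t$, $h^2$ for elements 1 and $p$, and zero otherwise. The step is rejected, and only radius $t$ is halved.
- At trial $p$, the errors are $h^2$ for elements 1 and $p$, and zero otherwise. The step is accepted, and all radii are doubled.

This proves the claim. During these $pT$ iterations, $u$ is at distance at least $Th\ge\epsilon$ from its bound, so $\alpha_k\ge\epsilon$. Finally,

$$F=\tfrac12h^2+2T(5p-2)h^2\le10pTh^2,$$

whence $pT\ge(4p-1)^2F/(10\epsilon^2)\ge p^2F/\epsilon^2$. □

One factor $p$ can be removed within the class. If $\gamma_3\le1+1/p$, then $pa\le1/|\log\gamma_2|$, and the leading term of (4.1) is of order $pF\epsilon^{-2}$.

No deterministic method improves on that order for all sums of $p$ elements with 1-Lipschitz gradients. Indeed, by [4], every such method needs at least an absolute constant times $LF\epsilon^{-2}$ evaluations to obtain $\|\nabla f\|\le\epsilon$ on some function with $L$-Lipschitz gradient and initial gap at most $F$, the dimension being unrestricted. It suffices to take $L=p$ and $f_i=f/p$.

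### 4.2 Adaptation to the individual elements

The bound (4.1) still depends on the worst element. This dependence can be avoided when the step makes use of the whole region $B_k$.

**AS.5** There are nondecreasing functions $\omega_i\ge0$ such that $|E_{i,k}|\le\omega_i(\Delta_{i,k})$ for all $i$ and $k$, and

$$\delta m_k\ge\kappa\Big[f(x_k)-f(y)-\sum_i\omega_i(\|y-x_k\|_{(i)})\Big]\quad\text{for all }y\in B_k.$$

This holds if $|f_i(y)-m_{i,k}(y)|\le\omega_i(\|y-x_k\|_{(i)})$ on $B_k$ and $s_k$ achieves the fraction $\kappa$ of the largest model decrease. The elements may have models of different orders, and may be nonsmooth.

A convex subproblem can also suffice. Suppose that $g_{i,k}=\nabla f_i(x_k)$, and that $f_i$ and $m_{i,k}$ differ from their common linearization by at most $\ell_i\|s\|_{(i)}^2$ and $h_{i,k}\|s\|_{(i)}^2$ respectively, with $\ell_i+h_{i,k}\le L_i$. Let $s_k$ minimize

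$$\langle g_k,s\rangle+\sum_ih_{i,k}\|s\|_{(i)}^2\quad\text{subject to }x_k+s\in B_k.$$

This function lies between $m_k(x_k+s)-m_k(x_k)$ and $f(x_k+s)-f(x_k)+\sum_iL_i\|s\|_{(i)}^2$. Hence AS.5 holds with $\kappa=1$ and $\omega_i(t)=L_it^2$. Only the model curvatures $h_{i,k}$ need be known.

**Theorem 9** *Assume that AS.1 and AS.5 hold. Let $\phi>0$, and let $r_i\in(0,\Delta_{i,0}]$ satisfy $\omega_i(r_i/\gamma_1)\le\tau\phi/p$ for all $i$. Then, for some*

$$k\le\frac{(1+pa)F}{\eta_1\phi}+\frac1{|\log\gamma_2|}\sum_i\log\frac{\Delta_{i,0}}{r_i}, \tag{4.2}$$

*one has $f(x_k)\le f(y)+2\phi/\kappa$ for every $y\in X$ such that $\|y-x_k\|_{(i)}\le r_i$ for all $i$.*

**Proof.** The constant sequences $\phi_k=\phi$ and $r_{i,k}=r_i$ satisfy (3.1). By Theorem 2, condition (3.2) must fail at some $k$ obeying (4.2). At this iteration, $\Delta_{i,k}\ge r_i$ for all $i$, and $\delta m_k<\phi$. Each $y$ in the statement then lies in $B_k$, and AS.5 gives $f(x_k)-f(y)\le\phi/\kappa+\tau\phi\le2\phi/\kappa$. □

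The algorithm knows neither $\phi$ nor the $\omega_i$, so one run satisfies this result for all admissible choices. For quadratic errors, it can be expressed through the scaled criticality measure

$$\chi(x)=\sup\{-\langle\nabla f(x),d\rangle\mid x+d\in X,\ L_i\|d\|_{(i)}^2\le1\text{ for all }i\}.$$

For an unconstrained separable problem with one element per variable, $\chi(x)=\sum_i|\partial_if(x)|/\sqrt{L_i}$.

**Corollary 10** *Assume that AS.1 and AS.5 hold with $\omega_i(t)=L_it^2$ and $L_i>0$. Suppose that each $f_i$ is differentiable, with $f_i(x+s)\le f_i(x)+\langle\nabla f_i(x),s\rangle+L_i\|s\|_{(i)}^2$ for $x,x+s\in X$. Let $\epsilon>0$ be such that*

$$\rho=\frac{\kappa\gamma_1^2\tau\epsilon}{3p}\le\min_i\min\{1,\sqrt{L_i}\,\Delta_{i,0}\}.$$

*Then $\chi(x_k)\le\epsilon$ for some*

$$k\le\frac{9p(1+pa)F}{\eta_1\gamma_1^2\tau\kappa^2\epsilon^2}+\frac1{|\log\gamma_2|}\sum_i\log\frac{\sqrt{L_i}\,\Delta_{i,0}}\rho.$$

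**Proof.** Apply Theorem 9 with $r_i=\rho/\sqrt{L_i}$ and $\phi=p\rho^2/(\gamma_1^2\tau)$. For each $d$ admissible in $\chi(x_k)$, the choice $y=x_k+\rho d$ gives

$$-\rho\langle\nabla f(x_k),d\rangle\le f(x_k)-f(y)+p\rho^2\le3\phi/\kappa=\rho\epsilon.\qquad\square$$

Thus a large $L_i$ weakens the conclusion only in directions that move element $i$, and it enters the iteration count only through an additive logarithm.

## 5 Extensions

We now examine what happens when the length condition (3.7) is removed. This is the question raised in [8, Section 5.3]. It matters because a global minimizer of the model in $B_k$ need not satisfy (3.7).

### 5.1 A non-critical limit point

Yuan [19] showed that non-critical limit points can occur with a single radius if every decrease is accepted. In the following example, the achieved and predicted decreases are equal. As in [5], we first prescribe the iterates and then interpolate.

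**Theorem 11** *Let $p=2$, and let any admissible constants be given. There are $C^\infty$ elements $f_1(u)$ and $f_2(u,v)$, a compact box $X$, and a run of the algorithm with the following properties. Each model is the second-order Taylor polynomial of its element, each step gives the unique global minimizer of $m_k$ in $B_k$, and $\delta f_k=\delta m_k>0$ for all $k$. Nevertheless, $\{x_k\}$ has a non-critical limit point.*

**Proof.** Choose an integer $M\ge2$ with $\lambda=(\gamma_3\gamma_2^{M-1})^{1/M}<1$. Let $\iota_k=1$ if $M$ divides $k$, and $\iota_k=0$ otherwise. Put $D_0=1$, and let $D_{k+1}=\gamma_3D_k$ if $\iota_k=1$ and $D_{k+1}=\gamma_2D_k$ otherwise. Then $\gamma_2^k\le D_k=O(\lambda^k)$. Define

$$u_k=\sum_{j\ge k}D_j,\qquad v_k=\iota_k+\frac1{k+5},\qquad x_k=(u_k,v_k),\qquad t_k=v_{k+1}-v_k.$$

Let $\epsilon_k=e^{-k^2}$, and let $a_k=1$ if $\iota_k=1$ and $a_k=\epsilon_k$ otherwise. Set

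$$Q_k(s)=a_ks_u+\epsilon_k(s_v^2-2t_ks_v),\qquad d_k=a_kD_k+\epsilon_kt_k^2,\qquad z_k=(1-\iota_k)d_k.$$

On the strip $|s_u|\le D_k$, the unique minimizer of $Q_k$ is $(-D_k,t_k)=x_{k+1}-x_k$, with value $-d_k$. The element values at $x_k$ will be

$$b_k=-\sum_{j\ge k}z_j=O(\epsilon_k),\qquad c_k=\sum_{j\ge k}(d_j+z_j)=O(\lambda^k).$$

Take a $C^\infty$ function $\psi$ equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Define

$$f_1(u)=\sum_kb_k\,\psi\big(3\gamma_2^{-k}(u-u_k)\big),$$

$$f_2(u,v)=u\,\psi(2v-2)+\sum_k\psi\big(3(k+6)^2(v-v_k)\big)\,\big[c_k+Q_k(u-u_k,v-v_k)-\iota_ku\big].$$

The bracket is a quadratic polynomial with coefficients $O(\lambda^k)$. On bounded sets, the derivatives of order $q$ of the $k$-th terms of the two series are thus $O(\epsilon_k\gamma_2^{-qk})$ and $O(\lambda^k(k+6)^{2q})$. Both are summable, so $f_1$ and $f_2$ are $C^\infty$.

For $j>k$, we have $|u_k-u_j|\ge\gamma_2^k$ and $|v_k-v_j|\ge(k+6)^{-2}$. The terms of each series therefore have disjoint supports. Since $\psi(2v-2)=\iota_k$ near $v_k$, it follows that

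$$f_1(u)=b_k\quad\text{and}\quad f_2(x)=c_k+Q_k(x-x_k)\qquad\text{for $x$ near }x_k.$$

These expressions are the Taylor models at $x_k$.

Let $X$ contain the closure of $\{x_k\}$ in its interior. Use $\ell_\infty$ element norms, $\Delta_{1,0}=1$ and $\Delta_{2,0}=2+\sup_kD_k$. Suppose inductively that the iterate is $x_k$, that $\Delta_{1,k}=D_k$, and that $\Delta_{2,k}\ge\Delta_{2,0}$. The trial point is then $x_{k+1}$, and

$$\delta m_{1,k}=0,\qquad\delta f_{1,k}=-z_k,\qquad\delta m_{2,k}=d_k,\qquad\delta f_{2,k}=d_k+z_k.$$

Thus $\delta f_k=\delta m_k=d_k$. Element 2 is meaningful and good, so its radius does not decrease. Element 1 is negligible; it is good if $\iota_k=1$ and poor otherwise. Step 4 therefore permits $\Delta_{1,k+1}=D_{k+1}$, which completes the induction.

Along the multiples of $M$, $x_k\to(0,1)$ and $\nabla f(x_k)=(1,-2\epsilon_kt_k)\to(1,0)$. This limit point is interior to $X$, so it is not critical. □

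The example has exact gradients and bounded curvature, and it satisfies (2.4) for $V=\mathbf R^n$. Adding a variable on which nothing depends gives each element a nontrivial invariant subspace, as [8] requires. Theorem 9 of [8] is therefore false under the weaker conditions (5.6)–(5.7) of that report.

### 5.2 Objectives for which no length condition is needed

The objective above is smooth but not analytic. We now give a condition that excludes its behaviour. Write ${\rm sl}(y)={\rm dist}(-\nabla f(y),\mathcal N(y))$ for $y\in X$.

**AS.6** For each limit point $x_*$ of the iterates and each $\zeta>0$, one has $f(y)-f(x_*)\le\zeta\,{\rm sl}(y)$ for all $y\in X$ sufficiently close to $x_*$.

A convex $f$ satisfies AS.6, because $f(y)-f(x_*)\le{\rm sl}(y)\|y-x_*\|$.

AS.6 also follows from the Kurdyka–Łojasiewicz inequality, a familiar tool for descent methods ([1], [2]). This inequality holds when the restriction of $f$ to $X$ is locally definable in an o-minimal structure ([2, Section 4], [3]). That is the case if $X$ is semi-algebraic and $f$ is semi-algebraic or real analytic. It provides a continuous concave $\Phi$, with $\Phi(0)=0$ and $\Phi'(t)>0$ for small $t>0$, such that

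$$\Phi'(f(y)-f(x_*))\,{\rm sl}(y)\ge1$$

for $y\in X$ near $x_*$ with $f(y)>f(x_*)$. Since $t\Phi'(t)\le\Phi(t)$, we obtain $f(y)-f(x_*)\le\Phi(f(y)-f(x_*))\,{\rm sl}(y)$, which implies AS.6.

**AS.7** The iterates are bounded, $\nabla f$ is $L$-Lipschitz on $X$, and all elements are regular with $\omega=0$ and a constant bound $\beta_{i,k}=\beta$. Furthermore, $\|g_k-\nabla f(x_k)\|\le\kappa_1\Delta_{min,k}$ for a constant $\kappa_1$, and

$$\delta m_k\ge\kappa\max\{-\langle g_k,s\rangle-\beta\|s\|^2\mid x_k+s\in X,\ \|s\|\le\Delta_{min,k}\}. \tag{5.1}$$

Condition (5.1) is a generalized Cauchy decrease for the smallest radius, and it places no restriction on $\|s_k\|$. When the model curvature is bounded, global minimizers of $m_k$ in $B_k$ satisfy it for large enough $\beta$. The computation in (2.6) shows that it implies

$$\delta m_k\ge\tfrac14\kappa\,\alpha_k\min\{\alpha_k/\beta,\Delta_{min,k}\}. \tag{5.2}$$

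The two conditions are equivalent up to constants when $X=\mathbf R^n$. With constraints, (5.1) can be stronger.

**Theorem 12** *Assume that AS.1, AS.6 and AS.7 hold, and let $f_*=\lim_kf(x_k)$. Then*

$$\lim_{k\to\infty}\frac{f(x_k)-f_*}{\Delta_{min,k}}=0. \tag{5.3}$$

*If $\mathcal S$ is infinite, then $\alpha_k\to0$ along $\mathcal S$. If $\|g_k-\nabla f(x_k)\|\to0$, then every limit point is critical.*

**Proof.** Write $\Delta_k=\Delta_{min,k}$. We first consider an iteration $j$ with $\Delta_{j+1}<\Delta_j$. An element $i$ with $\Delta_{i,j+1}=\Delta_{j+1}$ has had its radius reduced, and $\Delta_{i,j}\le\Delta_j/\gamma_1$. Lemma 1 and (2.2) give $\delta m_j\le p\beta\Delta_j^2/(\tau\gamma_1^2)$. By AS.7,

$$-\langle\nabla f(x_j),s\rangle\le C\Delta_j^2\quad\text{if }x_j+s\in X\text{ and }\|s\|\le\Delta_j, \tag{5.4}$$

where $C=p\beta/(\kappa\tau\gamma_1^2)+\beta+\kappa_1$.

Let $y_j=P_X(x_j-\nabla f(x_j)/C)$ and $d=y_j-x_j$. The properties of the projection give

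$$-\nabla f(x_j)-Cd\in\mathcal N(y_j),\qquad-\langle\nabla f(x_j),d\rangle\ge C\|d\|^2.$$

If $\|d\|>\Delta_j$, the step $\Delta_jd/\|d\|$ would violate (5.4). Hence

$$\|y_j-x_j\|\le\Delta_j,\qquad{\rm sl}(y_j)\le(C+L)\Delta_j,\qquad f(x_j)-f(y_j)\le(C+L)\Delta_j^2. \tag{5.5}$$

Suppose now that $f(x_k)-f_*\ge\zeta\Delta_k$ along a subsequence, for some $\zeta>0$. Then $\Delta_k\to0$ along it. For large $k$ in this subsequence, let $j<k$ be the last iteration with $\Delta_{j+1}<\Delta_j$. We have $\gamma_1\Delta_j\le\Delta_{j+1}\le\Delta_k$, so $\Delta_j\to0$ and $j\to\infty$.

Along a further subsequence, $x_j$ and $y_j$ converge to a limit point $x_*$, and $f(x_*)=f_*$. AS.6 and (5.5) then yield

$$f(x_k)-f_*\le f(x_j)-f_*\le f(y_j)-f(x_*)+(C+L)\Delta_j^2\le o(\Delta_j)=o(\Delta_k).$$

This contradiction proves (5.3).

For $k\in\mathcal S$, (5.2) gives

$$\min\{\alpha_k^2/\beta,\ \alpha_k\Delta_k\}\le\frac{4(f(x_k)-f_*)}{\eta_1\kappa}.$$

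By (5.3), $\alpha_k\to0$ along $\mathcal S$ if this set is infinite. In that case every iterate equals the iterate at the next successful iteration, and the last assertion follows by continuity. If $\mathcal S$ is finite, the iterates are eventually constant, and the assertion follows from Theorem 3 with $V=\mathbf R^n$. □

### 5.3 Constraint identification

The limit (5.3) also yields finite identification for convergent runs. Suppose that $X$ is described by finitely many continuous inequality constraints, and let $A(x)$ be the set of those active at $x$. The conditions on $\bar\alpha_k$ below are those of AS.14 and AS.15 in [8], except that the decrease involves only the smallest radius.

**Corollary 13** *Assume that AS.1, AS.6 and AS.7 hold, that $\mathcal S$ is infinite, and that $x_k\to x_*$. Suppose that numbers $\bar\alpha_k\ge0$ satisfy*

$$\delta m_k\ge\kappa\bar\alpha_k\min\{\bar\alpha_k/\beta,\Delta_{min,k}\},$$

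*and that $\bar\alpha_k\ge\bar\alpha_*>0$ whenever $k$ is large and $A(x_k+s_k)$ is a proper subset of $A(x_*)$. Then $A(x_k)=A(x_*)$ for all large $k$.*

**Proof.** As in the preceding proof, (5.3) implies that $\bar\alpha_k\to0$ along $\mathcal S$. For large $k\in\mathcal S$, continuity gives $A(x_{k+1})\subseteq A(x_*)$, and $\bar\alpha_k<\bar\alpha_*$ excludes a proper inclusion. Unsuccessful iterations leave the iterate unchanged. □

## 6 Conclusions

Structured trust regions admit a stronger convergence theory than the one inherited from a single radius. Under the smoothness, growth and step conditions of Theorem 4, Powell's condition is needed only along the members of a test family. On polytopes whose element subspaces span the space, it cannot be omitted along any edge. The same counting argument gives the exact leading order in the number of elements for doubling and halving, and bounds that respect the accuracy of each element model.

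Two points bear on implementations, although we have not tested them numerically. Limiting the expansion factor to $1+1/p$ improves the leading term of the worst-case bound by a factor of order $p$. Also, exact minimization of the model does not by itself ensure that all limit points are critical, although it does so for the objectives and models of Section 5.2.

For curved feasible sets without product structure, we have exhibited only the test family $\{\mathbf R^n\}$. It would be useful to find smaller test subspaces for such sets.
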